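# How Much of MAML's Gain Can a Task Curriculum Recover?

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with isotropic inputs, Model-Agnostic Meta-Learning (MAML) beats non-adaptive learning (NAL) by giving hard tasks more weight, so NAL with the right task weights does equally well. We ask how much of the gain remains in general when the competitor may reweight the tasks, visit them in any order and average the resulting models, all with full knowledge of the environment. For linear regression with training steps no larger than the inverse smoothness, we determine the worst-case gain exactly, for any number $k$ of adaptation steps. One simple strategy is minimax optimal: Reptile with a random number of local steps. The gain vanishes in every environment if and only if the training step is at least $2k+1$ times the adaptation step. Otherwise it can be exponential in $k$, even when all tasks are equally hard. We also find the exact limiting gain in a class of random environments, where a curriculum can need exponentially many tasks to match what MAML learns from a number independent of the dimension. Finally, we determine the worst-case gain over all smooth convex tasks up to an absolute constant.

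## 1 Introduction

MAML (Finn et al., 2017) trains an initialization by differentiating through the gradient steps that will later adapt it to a new task. The cheaper alternative, NAL, minimizes the average task loss. Collins, Mokhtari and Shakkottai (2020) explain the difference between the two through task hardness. In their regression model, hard tasks have curvature $\rho_H$, easy tasks have curvature $\rho_E>\rho_H$, and MAML wins by initializing near the hard tasks. An experiment in their Appendix C shows that NAL approaches MAML as the hard tasks are up-weighted, and they interpret MAML as a reweighting by hardness.

This suggests that uniform NAL is too weak a baseline. Ordinary gradient descent can also be run with tuned task weights, hard-task mining, a curriculum, or model averaging. A gain that these can recover is not a reason to differentiate through adaptation.

We therefore compare MAML with the best model that *any* combination of these operations can produce. We call the ratio of their post-adaptation risks the *irreducible gain*. Let adaptation consist of $k$ steps of size $\alpha<1/\rho_E$, and let training use steps of size at most $\eta\le1/\rho_E$. The answer is simplest when all curvatures equal $\rho_H$ or $\rho_E$. Put $a_H=\rho_H(1-\alpha\rho_H)^{2k}$ and $a_E=\rho_E(1-\alpha\rho_E)^{2k}$. In the regime $a_H\ge a_E$ emphasized by Collins et al., the largest possible irreducible gain is exactly
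$$\frac{(a_H+a_E)^2}{4a_Ha_E}.$$
More generally, we prove the following (informal).

I. *Exact gain.* For any set of curvatures, the worst-case irreducible gain is the value of a one-dimensional approximation problem, whose solution gives a minimax optimal method (Theorem 1).

II. *Sharp threshold.* When curvatures range over an interval, descent and averaging can always reach the MAML solution if and only if $(2k+1)\alpha\le\eta$ (Theorem 2).

III. *Typical environments.* Assign hardness in the model of Collins et al. to each coordinate independently, rather than to each task. This changes neither MAML nor NAL, whose risk ratio stays near $1+R^2/r_H$. Here $R$ is the separation of the hard and easy optima and $r_H$ is the variance of the hard ones. But a gain near $1+R^2/(4r_H)$ becomes irreducible, unless the number of training tasks is exponential in the dimension (Corollary 2).

**Summary.** Differences in hardness *between tasks* can be handled by task weights. Differences in hardness *between directions within a task* give MAML an advantage that no schedule of descent steps and averaging can remove.

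### 1.1 Related work

Closed forms for the MAML and NAL solutions on quadratic tasks appear in Fallah et al. (2020), Gao and Sener (2020) and Collins et al. (2020). Nichol et al. (2018) relate Reptile to MAML by a Taylor expansion. The closest work to ours is that of Charles and Konečný (2020, 2021). They show that, on quadratics, a local update method with fixed coefficients minimizes a spectrally filtered loss, and that the $k$-step MAML gradient is the $(2k+1)$-th gradient along the adaptation path. The condition $(2k+1)\alpha\rho_E<1$ arises in their condition-number bounds. We use their filter viewpoint. They bound distances between minimizers and leave post-adaptation accuracy open. Their methods also treat all tasks and rounds alike, whereas our lower bounds cover every environment-dependent schedule.

Other works compare meta-learning with a specified baseline, proving either near-equivalence (Wang et al., 2021; Cheng et al., 2023) or a separation based on representations (Saunshi et al., 2020; Chua et al., 2021). Raghu et al. (2021) tune pre-training task weights for fine-tuned performance, and Choi et al. (2023) find empirically that time-varying weights can beat static ones. We know of no earlier comparison of MAML with all schedules at once.

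Two of our tools are classical. Lemma 1 is the Kantorovich bound for least squares with incorrect weights (see Tukey, 1948). Lemma 2 views a curriculum, read backward in time, as a bandit policy. The index that appears is a Gittins index with termination (Gittins, 1979; Sonin, 2008), and the argument is in the spirit of Weber (1992). We prove both lemmas in full.

## 2 Problem Setup: Training by Descent

An environment is a probability distribution on finitely many tasks, with expectation $\mathbb E_i$. Task $i$ has a convex, $L$-smooth population loss $f_i:\mathbb R^d\to\mathbb R$, shifted to have minimum zero. Fix $k\ge1$ and $0<\alpha<1/L$. The excess risk after adaptation is
$$\mathcal E(w):=\mathbb E_i\, f_i\big((\mathrm{Id}-\alpha\nabla f_i)^{k}(w)\big).$$

**MAML.** Population MAML minimizes $\mathcal E$. We write $\mathcal E^*:=\inf_w\mathcal E(w)$.

**The descent hull.** Fix a training step size $\eta>0$ and let $G_i(w):=w-\eta\nabla f_i(w)$. The *descent hull* $\mathcal D$ is the smallest closed convex set that contains $0$ and satisfies $G_i(\mathcal D)\subseteq\mathcal D$ for all $i$. When $\mathcal E^*>0$, the irreducible gain is
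$$\Gamma:=\inf_{w\in\mathcal D}\mathcal E(w)\,\big/\,\mathcal E^*.$$
Suprema of $\Gamma$ range over all dimensions and numbers of tasks.

A step of size at most $\eta$ on a mixture of tasks is a convex combination of $w$ and the points $G_i(w)$. So $\mathcal D$ contains all iterates and limits of gradient descent from $0$, however the task weights change over time. It is also closed under weight decay and model averaging. In particular, it contains the iterates of Reptile and of FedAvg (McMahan et al., 2017) with outer step at most one.

## 3 Multi-Task Linear Regression

Here $f_i(w)=\frac12\|w-w_i^*\|^2_{\Sigma_i}$, where $\|v\|_A^2:=v^\top Av$. The covariances $\Sigma_i$ need not commute. Their eigenvalues lie in a compact set $S$ with $\min S=\rho_H>0$ and $\max S=\rho_E=L$. Then
$$\mathcal E(w)=\tfrac12\,\mathbb E_i\|w-w_i^*\|^2_{Q_i},\qquad Q_i:=q(\Sigma_i),\qquad q(\lambda):=\lambda(1-\alpha\lambda)^{2k},$$
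and $a_H=q(\rho_H)$, $a_E=q(\rho_E)$. For a positive function $\phi$ on $S$, which we call a filter, let
$$w_\phi:=\mathbb E_i[\phi(\Sigma_i)]^{-1}\,\mathbb E_i[\phi(\Sigma_i)w_i^*].$$
The MAML solution is $w_q$, and NAL corresponds to $\phi(\lambda)=\lambda$. Reptile with $n$ local steps has the filter
$$\omega_n(\lambda):=1-(1-\eta\lambda)^n,\qquad \omega_\infty:=1 .$$
Let $\Omega$ be the set of mixtures $\sum_{1\le n\le\infty}\gamma_n\omega_n$, where $\gamma$ is a probability vector. For $\omega\in\Omega$, the model $w_\omega$ is the fixed point of the mean Reptile update when the number of local steps has law $\gamma$.

The following quantity measures how well such a filter can approximate $q$ up to scale:
$$\chi:=\min_{\omega\in\Omega}\ \frac{\max_S\, (q/\omega)}{\min_S\, (q/\omega)} .$$
Write $K(x):=(1+x)^2/(4x)$.

**Theorem 1.** *Let $\eta\le1/\rho_E$. Over all environments with eigenvalues in $S$,*
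$$\sup\Gamma=K(\chi).$$
*If $\omega$ attains $\chi$, then $w_\omega\in\mathcal D$ and $\mathcal E(w_\omega)\le K(\chi)\,\mathcal E^*$ in every such environment. The supremum is approached by environments whose tasks are images of one another under orthogonal maps.*

The optimal law $\gamma$ depends only on $(S,\alpha,k,\eta)$. Thus knowing the environment and interleaving its tasks freely does not improve the worst-case guarantee of Reptile with a random number of steps. The constant $\chi$ is easy to evaluate.

**Corollary 1.** *Let $\eta\le1/\rho_E$ and $\chi_0:=\max_S q/a_E$.*

*(a) If $a_H\ge a_E$, then $\chi=\chi_0$, and the mean $\mathbb E_i[w_i^*]$ of the task optima is minimax optimal.*

*(b) If $S=[\rho_H,\rho_E]$, then $\chi_0\le\chi\le2\chi_0$.*

For example, $S=\{0.1,0.9\}$ and $\alpha=1$ give $\chi=9^{2k-1}$. The worst-case irreducible gain is $25/9$ for one adaptation step and about $183$ for two.

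### 3.1 The step size threshold

We next determine when MAML can be reproduced exactly. This result holds up to the classical optimal step size for gradient descent.

**Theorem 2.** *Let $S=[\rho_H,\rho_E]$ with $\rho_H<\rho_E$, and let $\eta\le2/(\rho_H+\rho_E)$. The MAML solution lies in $\mathcal D$ for every environment if and only if*
$$(2k+1)\,\alpha\le\eta .$$
*In that case $q$ is a positive multiple of a filter in $\Omega$.*

For $k=1$ and $\eta=3\alpha$, the filter is $\frac34\omega_2+\frac14\omega_3$. Taking two local steps with probability $3/4$ and three with probability $1/4$ gives exactly the MAML solution. With any smaller $\eta$, there is an environment in which no schedule converges to it.

### 3.2 Hardness discrepancy within tasks

With two levels of curvature and $a_H\ge a_E$, the worst case already occurs for two equally hard tasks in the plane.

**Proposition 1.** *Consider two equally likely tasks with*
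$$\Sigma_1=\mathrm{diag}(\rho_H,\rho_E),\quad w_1^*=(1,0),\qquad \Sigma_2=\mathrm{diag}(\rho_E,\rho_H),\quad w_2^*=(0,1).$$
*If $a_H\ge a_E$ and $\eta\le2/(\rho_H+\rho_E)$, then $\Gamma=K(a_H/a_E)$.*

So a hardness discrepancy between tasks, which is necessary for a gain in the isotropic model, is unnecessary in general.

**Remark 1.** The example also covers one stochastic adaptation step with $m$ Gaussian inputs and noiseless labels. In that setting $Q_i=\Sigma_i(I-\alpha\Sigma_i)^2+\frac{\alpha^2}{m}\big(\mathrm{tr}(\Sigma_i^2)\Sigma_i+\Sigma_i^3\big)$ (Collins et al., 2020, Section 3). The proof is unchanged if $a_H,a_E$ denote the diagonal entries of $Q_1$. At their choice $\alpha=1/\rho_E$ we have $a_E\le3\rho_E/m$, so
$$\Gamma\ \ge\ \frac{a_H}{4a_E}\ \ge\ \frac m{12}\,\frac{\rho_H}{\rho_E}\Big(1-\frac{\rho_H}{\rho_E}\Big)^2 .$$

We can also isolate what static weights achieve. Let $\Gamma_{\rm rw}\ge\Gamma$ be the gain of MAML over the best minimizer of $\sum_i\zeta_if_i$, where $\zeta$ ranges over probability vectors.

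**Proposition 2.** *(a) In every environment $\Gamma_{\rm rw}\le K(c)$, where*
$$c:=\max_i\Big(\frac{1-\alpha\lambda_{\min}(\Sigma_i)}{1-\alpha\lambda_{\max}(\Sigma_i)}\Big)^{2k}.$$
*In particular, $\Gamma_{\rm rw}=1$ if every task is isotropic.*

*(b) If $S=\{\rho_H,\rho_E\}$ and $a_H\ge a_E$, then*
$$1+\frac{a_H}{a_E}\Big(1-3\sqrt{\rho_H/\rho_E}\Big)\ \le\ \sup\Gamma_{\rm rw}\ \le\ 1+\frac{a_H}{a_E}.$$

By (a), only the spread of curvature inside a task can defeat reweighting. By (b) and Theorem 1, adding curricula and averaging to static weights improves the worst case by at most a factor of four in this setting.

### 3.3 Task geography in random environments

We now leave the worst case. Let $(\lambda,\xi)$ be a random pair with $\lambda\in[\rho_H,\rho_E]$ and $\xi$ sub-Gaussian. A task is built from $d$ independent copies by setting $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $w^*=(\xi_1,\dots,\xi_d)$. Let $\mathcal D_T$ be the descent hull of $T$ independent training tasks. In this subsection, $\mathcal E$ is the expected excess risk on a fresh task.

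Write $u_\phi:=\mathbb E[\phi(\lambda)\xi]/\mathbb E[\phi(\lambda)]$, and let $J$ be the smallest closed interval containing $0$ and every $u_{\omega_n}$.

**Theorem 3.** *Let $\eta\le1/\rho_E$. If $T,d\to\infty$ with $\log T=o(d)$, then in probability*
$$\frac1d\Big(\inf_{\mathcal D_T}\mathcal E-\mathcal E^*\Big)\ \longrightarrow\ \frac{\mathbb E[q(\lambda)]}2\,\mathrm{dist}(u_q,J)^2 .$$
*In contrast, the MAML solution $\hat w$ of the same $T$ tasks satisfies $\frac1d\mathbb E[\mathcal E(\hat w)-\mathcal E^*]=O(1/T)$, uniformly in $d$.*

In Section 3.2 of Collins et al., a fair coin makes a whole task hard or easy. Each coordinate of a hard task has $\lambda=\rho_H$ and $\xi\sim\mathcal N(R,r_H)$. Each coordinate of an easy task has $\lambda=\rho_E$ and $\xi\sim\mathcal N(0,r_E)$. Define the *shuffled environment* by tossing a separate coin for each coordinate. The population objectives of MAML and NAL depend only on the law of a single coordinate, so shuffling leaves both unchanged.

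**Corollary 2.** *In the shuffled environment, let $R>0$, $a_H\ge a_E$ and $\eta\le1/\rho_E$. If $T,d\to\infty$ with $\log T=o(d)$, then in probability*
$$\frac{\inf_{\mathcal D_T}\mathcal E}{\mathcal E^*}\ \longrightarrow\ \frac{a_Hr_H+a_Er_E+\frac14(a_H+a_E)R^2}{a_Hr_H+a_Er_E+\frac{a_Ha_E}{a_H+a_E}R^2}.$$
*If instead $d\to\infty$ with $T\ge3^d$, the ratio tends to one, and static weights suffice.*

For $r_H>0$, the displayed limit tends to $1+R^2/(4r_H)$ as $a_E/a_H\to0$. The geography behind this is simple. MAML moves almost all the way from the easy center to the hard center. Averaged over coordinates, no schedule gets past the midpoint.

## 4 Smooth Convex Tasks

Beyond quadratics there are no spectral filters. Nevertheless, two regression tasks remain the worst case up to an absolute constant.

**Theorem 4.** *Let $\eta\le1/L$ and*
$$B:=\frac{(1-\alpha L)^{-2k}}{1+k\alpha L}.$$
*Over all environments of convex $L$-smooth tasks, $B/22\le\sup\Gamma\le B$.*

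**Interpretation: proximal averaging is nearly minimax optimal.** The upper bound is achieved by repeatedly averaging the proximal points of the tasks with parameter $k\alpha$. This minimizes the Moreau envelope objective of Zhou et al. (2019) and Dinh et al. (2020). No curriculum improves its guarantee $B$ by more than a constant factor.

## 5 Discussion

The reading of MAML as task reweighting is exact for isotropic tasks. For general regression tasks, MAML is a form of Reptile when $(2k+1)\alpha\le\eta$. Beyond that threshold it can have an irreducible advantage, whose largest size is given by Theorem 1.

Our results concern population losses and a fixed adaptation rule. The descent hull does not in general include momentum, preconditioning, ascent steps, or first-order MAML, which evaluates a gradient at one point and applies it at another. We have not determined the exact gain for general $S$ when $\eta>1/\rho_E$, nor the exact constant in Theorem 4.

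## Appendix A: Proofs for Section 3

Throughout, $\eta<2/\rho_E$, so $\tau:=\max_{\lambda\in S}|1-\eta\lambda|<1$. We use three basic facts.

**(F1)** The maps $G_i$ are affine. Hence $\mathcal D$ is the closed convex hull of the points $G_{i_1}\circ\cdots\circ G_{i_N}(0)$, over all words $(i_1,\dots,i_N)$ with $N\ge0$.

**(F2)** We have $w_\omega\in\mathcal D$ for every $\omega\in\Omega$. To see this, put $G_i^\infty:=\lim_nG_i^n\equiv w_i^*$. The map
$$w\mapsto\mathbb E_i\sum_n\gamma_nG_i^n(w)=w-\mathbb E_i[\omega(\Sigma_i)(w-w_i^*)]$$
is a $\tau$-contraction that preserves $\mathcal D$, and its fixed point is $w_\omega$.

**(F3)** Since $\omega_n\to1$ uniformly, $\Omega$ is a compact convex subset of $C(S)$. Its elements are at least $1-\tau$, so the minimum defining $\chi$ is attained.

### A.1 Four lemmas

**Lemma 1.** *Suppose $W_i\succ0$ commutes with $Q_i$ and $W_i\preceq Q_i\preceq cW_i$ for each $i$. Then $x:=\mathbb E_i[W_i]^{-1}\mathbb E_i[W_iw_i^*]$ satisfies $\mathcal E(x)\le K(c)\,\mathcal E^*$.*

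*Proof.* For $g\in[1,c]$ we have $g(1+c-g)\ge c$. Maximizing over $r$ shows that, for all real $r,s$,
$$gr^2+(1+c)\,r(s-r)\ \le\ \frac{(1+c)^2s^2}{4(1+c-g)}\ \le\ K(c)\,gs^2 .$$
Fix any $y$ and work in a common eigenbasis of $W_i$ and $Q_i$. Take $r,s$ to be coordinates of $x-w_i^*$ and $y-w_i^*$, and $g$ the corresponding eigenvalue of $W_i^{-1}Q_i$. Multiplying by the eigenvalues of $W_i$ and summing gives
$$\|x-w_i^*\|_{Q_i}^2+(1+c)\langle W_i(x-w_i^*),\,y-x\rangle\ \le\ K(c)\,\|y-w_i^*\|_{Q_i}^2 .$$
The inner product has mean zero over $i$ by the definition of $x$. ∎

The next lemma is the key step. It shows that, in expectation, interleaving independent tasks cannot pass a level that no uninterrupted run on one task can pass.

**Lemma 2.** *Let $(\lambda_i,\xi_i)$ be independent copies of $(\lambda,\xi)$, with $\lambda\in S$ and $\xi$ integrable. Put $z_i:=1-\eta\lambda_i$ and $g_i(v):=z_iv+(1-z_i)\xi_i$. Suppose that*

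*(i) $m_n:=\mathbb E[(1-\eta\lambda)^n]$ is nonincreasing in $n\ge0$, which is automatic if $\eta\le1/\rho_E$;*

*(ii) $u\ge0$ satisfies $s_n:=\mathbb E[\omega_n(\lambda)(\xi-u)]\le0$ for all $n\ge1$.*

*Then $\mathbb E[g_{i_1}\circ\cdots\circ g_{i_N}(0)]\le u$ for every fixed word, with repetitions allowed.*

*Proof.* Since $m_n\to0$, condition (i) gives $m_n\ge0$. Expanding the composition,
$$g_{i_1}\circ\cdots\circ g_{i_N}(0)-u=\sum_{t=1}^N(1-z_{i_t})(\xi_{i_t}-u)\prod_{t'<t}z_{i_{t'}}\ -\ u\prod_{t=1}^Nz_{i_t}.$$
The expectation of the last product is a product of moments $m_n$, so the last term contributes at most zero.

Group the other terms by task. Suppose that $i$ occurs at positions $t_1<\dots<t_n$. Let $N_j(t)$ count the occurrences of $j$ before position $t$, and set
$$c_l:=\prod_{j\ne i}m_{N_j(t_l)}\quad(1\le l\le n),\qquad c_{n+1}:=0 .$$
By (i), $c_1\ge\dots\ge c_{n+1}$. With $z=1-\eta\lambda$ and $\omega_0=0$, we have $(1-z)z^{l-1}=\omega_l-\omega_{l-1}$. By independence, and with $s_0=0$, the terms belonging to task $i$ therefore have total expectation
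$$\sum_{l=1}^n(s_l-s_{l-1})\,c_l=\sum_{l=1}^ns_l\,(c_l-c_{l+1})\le0 .\qquad∎$$

Convex duality supplies a law to which Lemma 2 applies.

**Lemma 3.** *If $1<t<\chi$, there is a finitely supported pair $(\lambda,\xi)\in S\times\{\pm1\}$ such that $\mathbb E[\omega_n(\lambda)\xi]\le0$ for all $n$ and*
$$A_+\ge tA_->0,\qquad\text{where } A_\pm:=\mathbb E\big[q(\lambda)\mathbf 1\{\xi=\pm1\}\big].$$

*Proof.* For each $\omega\in\Omega$, two points of $S$ have values of $q/\omega$ whose ratio exceeds $t$. The same points work for all nearby $\omega$. By (F3), one finite set $F\subseteq S$ contains such a pair for every $\omega$.

In $\mathbb R^F$, the convex cone $\{c\,\omega|_F:c\ge0,\ \omega\in\Omega\}$ is then disjoint from the box $\{h:q/t\le h\le q\}$. A separating hyperplane gives $\nu\ne0$ with
$$\langle\nu,\omega\rangle\le0\le\langle\nu,h\rangle$$
for all $\omega\in\Omega$ and all $h$ in the box.

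Draw $\lambda\in F$ with probability proportional to $|\nu(\lambda)|$, and let $\xi=\operatorname{sign}\nu(\lambda)$. The left inequality gives $\mathbb E[\omega_n(\lambda)\xi]\le0$. Since $\omega_n>0$, it also forces $A_->0$. In the right inequality, take $h=q/t$ where $\nu>0$ and $h=q$ elsewhere. This gives $A_+/t\ge A_-$. ∎

Finally, we turn such a law into a deterministic environment. Let $q_{\min}$ and $q_{\max}$ be the extreme values of $q$ on $S$.

**Lemma 4.** *Let $(\lambda,\xi)$ be finitely supported with $|\xi|\le1$. Suppose it satisfies the hypotheses of Lemma 2 with $u=0$, and that $b:=\mathbb E[q(\lambda)\xi]>0$. Put $V:=\mathbb E[q(\lambda)\xi^2]$. For every $T\ge2$ there is an environment of $T$ tasks with eigenvalues in $S$, which are orthogonal images of one another, such that*
$$2\inf_{\mathcal D}\mathcal E\ \ge\ V-\frac{q_{\max}^2}{Tq_{\min}},\qquad 0<2\mathcal E^*\le V-\frac{b^2}{\mathbb E[q(\lambda)]}.$$

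*Proof.* Take $T$ independent copies $(\lambda_i,\xi_i)$. The parameter space is the space of all real functions of these copies, with inner product $\langle v,w\rangle=\mathbb E[vw]$. This is a finite-dimensional Euclidean space. Let $\Sigma_i$ be multiplication by $\lambda_i$, let $w_i^*=\xi_i$, and make the tasks equally likely. Each $\Sigma_i$ is self-adjoint with eigenvalues in $S$. Swapping two copies is an orthogonal map that swaps the corresponding tasks.

The step $G_i$ acts pointwise as $g_i$. By Lemma 2 and (F1),
$$\mathbb E[w]\le0\quad\text{for all }w\in\mathcal D .$$
Put $\hat q:=\frac1T\sum_iq(\lambda_i)$ and $\hat b:=\frac1T\sum_iq(\lambda_i)\xi_i$. Then
$$2\mathcal E(w)=V+\mathbb E[\hat qw^2]-2\,\mathbb E[\hat bw].$$
For $w\in\mathcal D$, Cauchy–Schwarz and $b>0$ give
$$\mathbb E[\hat bw]\le\mathbb E[(\hat b-b)w]\le q_{\max}\|w\|/\sqrt T.$$
Also $\mathbb E[\hat qw^2]\ge q_{\min}\|w\|^2$. Minimizing over $\|w\|$ proves the first bound.

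The constant function $w=b/\mathbb E[q(\lambda)]$ gives the upper bound on $\mathcal E^*$. Finally, $\mathbb E[\omega_1(\lambda)\xi]\le0<b$ shows that $\xi$ is not constant. So $w_1^*\ne w_2^*$, and $\mathcal E^*>0$. ∎

### A.2 Proof of Theorem 1

Let $\omega$ attain $\chi$. Lemma 1 with $W_i=\big(\min_Sq/\omega\big)\,\omega(\Sigma_i)$ gives $\mathcal E(w_\omega)\le K(\chi)\mathcal E^*$. By (F2), $\Gamma\le K(\chi)$. Since $\Gamma\ge1$, this settles the case $\chi=1$.

Otherwise, fix $1<t<\chi$ and apply Lemma 4 to the pair from Lemma 3. Here $V=\mathbb E[q(\lambda)]=A_++A_-$ and $b=A_+-A_->0$. Therefore
$$\liminf_{T\to\infty}\Gamma\ \ge\ \frac{V^2}{V^2-b^2}=K(A_+/A_-)\ \ge\ K(t),$$
because $K$ is increasing on $[1,\infty)$. Let $t\uparrow\chi$. ∎

### A.3 Proof of Corollary 1

Call $\max_Sh/\min_Sh$ the spread of a positive function $h$. Every $\omega\in\Omega$ is nondecreasing, since $\eta\le1/\rho_E$. Comparing $q/\omega$ at a maximizer of $q$ and at $\rho_E$ gives $\chi\ge\chi_0$. On $[0,1/\alpha]$, the function $q$ increases up to $\lambda_*:=1/((2k+1)\alpha)$ and then decreases.

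(a) If $a_H\ge a_E$, then $\min_Sq=a_E$. So $\omega_\infty=1$ attains $\chi_0$, and $w_{\omega_\infty}=\mathbb E_i[w_i^*]$.

(b) Let $\bar q(\lambda):=q(\min\{\lambda,\lambda_*\})$. On the interval $S$, the spread of $q/\bar q$ is $\chi_0$, whether $\lambda_*$ lies below, in or above $S$. It suffices to find $\omega\in\Omega$ for which $\bar q/\omega$ has spread at most two.

The geometric law $\gamma_n=(1-\beta)\beta^{n-1}$ gives $\omega(\lambda)=\eta\lambda/(1-\beta+\beta\eta\lambda)$. Put $x:=\lambda/\lambda_*$ and choose $\beta\in(0,1)$ so that $\omega\propto x/(x+0.4)$. With $\varphi(x):=\big(1-\frac{x}{2k+1}\big)^{2k}$, the ratio $\bar q/\omega$ is proportional to
$$\psi(x):=\begin{cases}(x+0.4)\,\varphi(x),&x\le1,\\ (1+0.4/x)\,\varphi(1),&x\ge1.\end{cases}$$
From $-\frac y{1-y}\le\log(1-y)\le-y$ we get
$$e^{-x}\le\varphi(x)\le e^{-2x/3}\qquad(0\le x\le1).\tag{1}$$
On $[0,1]$, the function $(x+0.4)e^{-x}$ is at least $0.4$, and $(x+0.4)e^{-2x/3}$ is increasing. Hence $e^{-1}\le\psi\le1.4\,e^{-2/3}$ everywhere, and the spread is at most $1.4\,e^{1/3}<2$. ∎

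### A.4 Proof of Theorem 2

Put $\theta:=\alpha/\eta$ and $z:=1-\eta\lambda$. Let $b_j:=\binom{2k}j\theta^j(1-\theta)^{2k-j}$ for $0\le j\le 2k$, and $b_{2k+1}:=0$. Since $1-\alpha\lambda=1-\theta+\theta z$,
$$\eta\,q=(1-z)\sum_{j=0}^{2k}b_jz^j=\sum_{n=1}^{2k+1}(b_{n-1}-b_n)\,\omega_n .\tag{2}$$

*Sufficiency.* If $\theta\le1/(2k+1)$, then $b_n/b_{n-1}=\frac{(2k-n+1)\theta}{n(1-\theta)}\le1$. The coefficients in (2) are then nonnegative and sum to $b_0>0$. So $\eta q/b_0\in\Omega$, and $w_q\in\mathcal D$ by (F2).

*Necessity.* Let $\theta>1/(2k+1)$. Then (2) has a negative coefficient: at $n=1$ if $\theta<1$, and at $n=2k$ if $\theta\ge1$. Hence $q$, as a polynomial in $z$, has a positive coefficient at some power $n\ge1$.

Every $\omega\in\Omega$ has the form $1-\sum_{1\le n<\infty}\gamma_nz^n$ with $\gamma_n\ge0$. Two power series that converge on $(-1,1)$ and agree on a subinterval have equal coefficients. So $q$ is not a positive multiple of any $\omega\in\Omega$. By (F3), $\chi>1$.

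Take the law from Lemma 3 with probability $\epsilon:=\rho_H/(\rho_H+\rho_E)$, and otherwise set $(\lambda,\xi)=(\rho_H,0)$. We still have $\mathbb E[\omega_n(\lambda)\xi]\le0<\mathbb E[q(\lambda)\xi]$. The bound on $\eta$ gives $\tau=1-\eta\rho_H$, so
$$m_n-m_{n+1}=\eta\,\mathbb E[\lambda z^n]\ \ge\ \eta\tau^n\big((1-\epsilon)\rho_H-\epsilon\rho_E\big)=0 .$$
Lemma 4 applies. For large $T$ it gives $\inf_{\mathcal D}\mathcal E>\mathcal E^*$. ∎

### A.5 Proof of Proposition 1

Here $\tau=1-\eta\rho_H\ge|1-\eta\rho_E|$. Each optimum is supported on the hard coordinate of its task, so
$$\|G_i(w)\|_1\le\tau\|w\|_1+1-\tau.$$
Hence $\mathcal D$ lies in the unit $\ell_1$ ball. By (F2), it contains $(\frac12,\frac12)$. The risk is
$$\mathcal E(w)=\tfrac14\sum_{j=1}^2\big[a_H(1-w_j)^2+a_Ew_j^2\big].$$
Its minimum is $\frac{a_Ha_E}{2(a_H+a_E)}$, attained at $w_1=w_2=\frac{a_H}{a_H+a_E}\ge\frac12$. By symmetry and convexity, its minimum subject to $w_1+w_2\le1$ is attained at $(\frac12,\frac12)$ and equals $\frac{a_H+a_E}8$. The ratio is $K(a_H/a_E)$. ∎

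### A.6 Proof of Proposition 2

(a) Apply Lemma 1 with $W_i=(1-\alpha\lambda_{\max}(\Sigma_i))^{2k}\,\Sigma_i$. The resulting point minimizes a reweighted NAL objective.

(b) Write $x:=a_H/a_E$ and $\bar Q:=\mathbb E_i[Q_i]$. Then $\mathcal E(w)=\mathcal E^*+\frac12\|w-w_q\|_{\bar Q}^2$, and $\bar Q\preceq xQ_i$ for every $i$. So $\mathbb E_i\,\mathcal E(w_i^*)\le(1+x)\mathcal E^*$. Putting all the weight on the best single task proves the upper bound.

For the lower bound, let $\kappa:=\rho_E/\rho_H$ and $n:=\lfloor\sqrt\kappa\rfloor$. Use $n+1$ equally likely tasks in $\mathbb R^{n+1}$. Task $i$ has optimum $e_i$, curvature $\rho_E$ in coordinate $i$, and curvature $\rho_H$ in the others. Then $\bar Q=\sigma I$ for a scalar $\sigma$, and
$$w_q=v\mathbf 1,\qquad v:=\frac1{1+nx},\qquad 2\mathcal E^*=(n+1)\,\sigma\,v(1-v).$$
Any weight vector has some $\zeta_j\ge1/(n+1)$. The $j$-th coordinate of its minimizer is $\frac{\kappa\zeta_j}{\kappa\zeta_j+1-\zeta_j}\ge\frac\kappa{\kappa+n}\ge v$. Thus
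$$\Gamma_{\rm rw}-1\ \ge\ \frac{\big(\frac\kappa{\kappa+n}-v\big)^2}{(n+1)v(1-v)}=\frac{n(\kappa x-1)^2}{(n+1)\,x\,(\kappa+n)^2}\ \ge\ x\Big(1-\frac1{n+1}\Big)\Big(1-\frac{n+1}{\kappa+n}\Big)^2 .$$
Both $\frac1{n+1}$ and $\frac{n+1}{\kappa+n}$ are at most $\kappa^{-1/2}$, which gives the claim. ∎

### A.7 Proof of Theorem 3

The risk on a fresh task is
$$\mathcal E(w)=\mathcal E^*+\tfrac12\,\mathbb E[q(\lambda)]\,\|w-u_q\mathbf 1\|^2 .\tag{3}$$

*Upper bound.* Let $\phi$ be continuous and positive on $[\rho_H,\rho_E]$, and compute $w_\phi$ from the uniform distribution on the training tasks. Its $j$-th coordinate differs from $u_\phi$ by
$$\frac{\sum_i\phi(\lambda_{ij})(\xi_{ij}-u_\phi)}{\sum_i\phi(\lambda_{ij})}.$$
The numerator is a sum of $T$ independent centered terms, and the denominator is at least $T\min\phi$. Hence
$$\tfrac1d\,\mathbb E\|w_\phi-u_\phi\mathbf 1\|^2=O(1/T).\tag{4}$$
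With $\phi=q$, this proves the claim about MAML.

Since $u_{\omega_n}\to u_{\omega_\infty}$, each endpoint of $J$ is either $0$ or some $u_{\omega_n}$ with $n\le\infty$. By (F2), (4) and convexity, for each fixed $u\in J$ we have $\frac1d\,\mathrm{dist}(u\mathbf 1,\mathcal D_T)^2\to0$ in probability. Choose the $u\in J$ closest to $u_q$ and use (3).

*Lower bound.* Write $\bar w:=\frac1d\sum_jw_j$ and $M:=\mathbb E|\xi|+1$. Fix $\epsilon>0$, and choose $N_0$ with $\tau^{N_0}M/(1-\tau)\le\epsilon$.

For a fixed word of length $N\le N_0$, the point $w=G_{i_1}\circ\cdots\circ G_{i_N}(0)$ has independent, identically distributed coordinates. Their mean lies in $J$. This follows from Lemma 2, applied to $\xi$ with $u=\max J$ and to $-\xi$ with $u=-\min J$.

Moreover, $|w_j|\le\sum_{t\le N}|\xi_{i_tj}|$, so the coordinates are sub-Gaussian, uniformly over these words. By the sub-Gaussian Hoeffding inequality,
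$$\mathbb P\big(\mathrm{dist}(\bar w,J)>\epsilon\big)\le2e^{-cd},\qquad \mathbb P\big(\|w_i^*\|_1>Md\big)\le 2e^{-cd},$$
where $c>0$ depends only on $\epsilon$, $N_0$ and the law of $\xi$. There are at most $(T+1)^{N_0}=e^{o(d)}$ such words. So with probability tending to one, none of these events occurs, for any such word or any task.

On that event, $\|G_i(v)\|_1\le\tau\|v\|_1+Md$ for all $v$. Every word, of any length, therefore gives a point of $\ell_1$ norm at most $Md/(1-\tau)$. Each $G_i$ is a $\tau$-contraction in $\ell_1$. Truncating a longer word to its first $N_0$ letters thus changes $\bar w$ by at most $\epsilon$.

By (F1), $\mathrm{dist}(\bar w,J)\le2\epsilon$ for all $w\in\mathcal D_T$. Now combine (3) with $\frac1d\|w-u_q\mathbf 1\|^2\ge(\bar w-u_q)^2$, and let $\epsilon\to0$. ∎

### A.8 Proof of Corollary 2

We have
$$u_{\omega_n}=\frac{R\,\omega_n(\rho_H)}{\omega_n(\rho_H)+\omega_n(\rho_E)}\in(0,R/2],$$
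and $u_{\omega_\infty}=R/2$. So $J=[0,R/2]$, while $u_q=Ra_H/(a_H+a_E)\ge R/2$. By Theorem 3 and (3), the ratio tends to $\mathcal E(\frac R2\mathbf 1)/\mathcal E(u_q\mathbf 1)$. The stated formula follows from
$$\mathcal E(u\mathbf 1)=\tfrac d4\big[a_H\big(r_H+(R-u)^2\big)+a_E(r_E+u^2)\big].$$

If $T\ge3^d$, the numbers of all-hard and all-easy training tasks tend to infinity in probability. The mean optima of these two groups are then within $o(\sqrt d)$ of $R\mathbf 1$ and $0$, in probability. Weight each group uniformly, with total weights proportional to $a_H/\rho_H$ and $a_E/\rho_E$. The resulting minimizer is within $o(\sqrt d)$ of $u_q\mathbf 1$, and (3) completes the proof. ∎

## Appendix B: Proof of Theorem 4

For a convex $L$-smooth $f$ with minimum zero, put $h:=k\alpha$ and define the Moreau envelope
$$f^h(x):=\min_v\Big\{f(v)+\frac{\|v-x\|^2}{2h}\Big\}.$$

**Lemma 5.** *If $x_k$ is the result of $k$ gradient steps of size $\alpha$ from $x_0$, then $f(x_k)\le f^h(x_0)\le Bf(x_k)$.*

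*Proof.* Convexity and the descent lemma give, for all $v$,
$$f(x_{j+1})\le f(v)+\frac{\|x_j-v\|^2-\|x_{j+1}-v\|^2}{2\alpha}.$$
Sum over $j$ and use that $f(x_j)$ is nonincreasing to obtain
$$f(x_k)\le f(v)+\frac{\|x_0-v\|^2}{2k\alpha}.\tag{5}$$
Minimizing over $v$ gives the first inequality.

For the second, let $g:=\nabla f(x_k)$ and $y:=x_k-g/L$. Smoothness gives $\|\nabla f(x_{j+1})\|\ge(1-\alpha L)\|\nabla f(x_j)\|$. Hence
$$\|x_0-y\|\le\Big(\frac1L+\alpha\sum_{l=1}^k(1-\alpha L)^{-l}\Big)\|g\|=\frac{(1-\alpha L)^{-k}}L\,\|g\| .$$
Smoothness also gives $f(v)\le f(x_k)-\frac{\|g\|^2}{2L}+\frac L2\|v-y\|^2$ for all $v$. Substituting this into the definition of $f^h$,
$$f^h(x_0)\le f(x_k)-\frac{\|g\|^2}{2L}+\frac{L\|x_0-y\|^2}{2(1+hL)}\le f(x_k)+(B-1)\frac{\|g\|^2}{2L}.$$
Finally, $B\ge1$, and $\|g\|^2/(2L)\le f(x_k)$ because $f(y)\ge0$. ∎

*Upper bound.* Let $P_i(x)$ be the minimizer in the definition of $f_i^h(x)$. It is the fixed point of
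$$v\mapsto\frac{\eta x+h\,G_i(v)}{\eta+h}.$$
This map is a contraction because $G_i$ is nonexpansive, and it preserves $\mathcal D$ when $x\in\mathcal D$. Hence $P_i(\mathcal D)\subseteq\mathcal D$.

The function $F:=\mathbb E_if_i^h$ is convex and $1/h$-smooth, and its gradient step of size $h$ is $x\mapsto\mathbb E_iP_i(x)$. Starting from $0$, these iterates stay in $\mathcal D$. By (5) applied to $F$ with step $h$, their values tend to $\inf F$. Lemma 5 now gives
$$\inf_{\mathcal D}\mathcal E\ \le\ \inf_{\mathcal D}F\ =\ \inf F\ \le\ B\,\mathcal E^* .$$

*Lower bound.* If $(2k+1)\alpha L\le1$, then $B\le e$ by (1), and $\Gamma\ge1$ suffices. Otherwise, apply Proposition 1 with $\rho_E=L$ and $\rho_H=\lambda_*=1/((2k+1)\alpha)$, so that $a_H\ge a_E$. By (1) and $\alpha L<1$,
$$\Gamma\ \ge\ \frac{a_H}{4a_E}\ \ge\ \frac{(1-\alpha L)^{-2k}}{4e\,(2k+1)\alpha L}\ \ge\ \frac B{8e}\ \ge\ \frac B{22}.\qquad∎$$
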